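# The Price of Confidence for Nonconvex Stochastic Gradient Descent in the Interpolation Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many additional iterations stochastic gradient descent needs in order to halve its failure probability. The setting is that of smooth interpolating problems satisfying the Polyak–Łojasiewicz inequality with condition number $\kappa$. Known results place this price between $\kappa$ and $\kappa^2$. We prove that for constant step sizes it is $\Theta(\kappa^{3/2}/\log\kappa)$. The lower bound also holds for all deterministic schedules bounded by $2/L$, for stochastic line search, and for the stochastic Polyak step size. It is caused by short bursts of large sample losses, each of which undoes a long stretch of progress. We then give a step size that brakes during such bursts and lowers the price to the optimal $\Theta(\kappa)$. More generally, if the step size may shrink by a factor of at most $R$ in response to the data, the optimal price is $\Theta(\kappa+\kappa^{3/2}/(R\log\kappa))$. None of our upper bounds requires assumptions beyond those of the in-expectation theory.

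## 1 Introduction

Under interpolation, Stochastic Gradient Descent (SGD) converges linearly in expectation without variance reduction. This remains true for nonconvex objectives that satisfy the Polyak–Łojasiewicz (PL) inequality: $O(\kappa^2\log(1/\varepsilon))$ iterations reduce the expected error by a factor $\varepsilon$ [BBM18]. A guarantee for a single run, with failure probability $\beta$, adds a term proportional to $\log(1/\beta)$. We call its coefficient the *price of confidence*.

Galli, Parletta and Paudice [GPP26] recently studied the tails of SGD in this regime. For strongly convex problems with convex sample losses, their results give a price of order $\kappa$. Their lower bound comes from a *lazy event*, on which every sampled gradient is zero. For PL problems they prove an error bound of order $\beta^{-1/2}\exp(-n/(10\kappa^2))$, which corresponds to a price of order $\kappa^2$, and they leave its tightness open. This raises a question about mechanisms: once convexity is dropped, is laziness still the most likely way for SGD to fail?

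**Contributions.** We show that it is not for the usual step sizes, and that a suitable adaptive step size makes it so again.

- For *constant step sizes*, we improve the factor $\beta^{-1/2}$ to $\beta^{-15/(\sqrt\kappa\log\kappa)}$ with no loss in the linear rate (Theorem 3.1). The price of confidence is therefore $O(\kappa^{3/2}/\log\kappa)$.

- We prove a *matching lower bound* (Theorem 4.1). For each large $\kappa$, a single problem defeats every deterministic schedule bounded by $2/L$, as well as the line-search and Polyak rules considered in [GPP26]. On the bad event, SGD keeps making progress and is repeatedly thrown back by bursts of one rare sample.

- We introduce a *braking step size*, which compares a fast average of the observed losses with a slowly moving reference level (Theorem 5.1). It needs $O(\kappa^2\log(1/\varepsilon)+\kappa\log(1/\beta))$ iterations, so confidence costs no more than in the strongly convex case. We also determine the optimal price for every limit $R$ on the strength of the brake (Corollary 5.2).

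Our lower bounds concern the confidence term. We do not study the optimality of the term $\kappa^2\log(1/\varepsilon)$.

### 1.1 Related Works

**SGD under the PL Condition.** In-expectation rates of order $\exp(-\Omega(n/\kappa^2))$ under interpolation appear in [BBM18, KR20, GSL21]. Faster rates hold under an additional aiming condition [LDB+23]. High-probability bounds for noise that need not vanish at the optimum are given in [MDB24, KCS+26, SCA26], where the rates are sublinear. The closest work to ours is [GPP26], whose assumptions we adopt and whose lazy example we use.

**Failure Exponents and Adaptivity.** Large deviations of stochastic gradient methods are studied in [BJK22] for strongly convex objectives, in [ABJ+26] for nonconvex ones, and in [GH26] in connection with loss spikes. Van Parys [vP26] designs a subgradient method with an optimal failure exponent. Jin, Liang and Zou [JLZ26] separate Adam from SGD under bounded variance, with confidence factors $\beta^{-1/2}$ and $\beta^{-1}$. That separation comes from heavy-tailed noise. In our setting the noise is bounded in terms of the current error, and the separation is between exponential decay rates.

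**Techniques.** Our hard problem uses a chain of coordinates in the style of [CDHS20, YFL23], slowed down by noise as in [DS20, ACD+23]. We add a rare sample that resets the chain. The braking rule is related to RMSProp [TH12] and to its variants without the square root [MH17]. Its reference level is a multiplicative quantile tracker, similar to that of [ATMR21]. The analysis uses the sup-convolution of [LL86] as a potential, much as [DD19] uses the Moreau envelope. Letting its parameter vary with the brake is what controls the bursts.

## 2 Problem Setting

We minimize $F(x)=\mathbb E[f(x,Z)]$ over a real separable Hilbert space $\mathcal X$, given i.i.d. samples $Z_1,Z_2,\dots$ The set $\mathcal X_\star$ of minimizers is nonempty, and we fix $x_\star\in\mathcal X_\star$. Let
$$\Delta(x)=F(x)-F(x_\star),\qquad \Delta(x,z)=f(x,z)-f(x_\star,z).$$

**Assumption 1 (Smoothness and Interpolation).** For almost every $z$, the function $f(\cdot,z)$ has an $L$-Lipschitz gradient and is minimized at every point of $\mathcal X_\star$.

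**Assumption 2 (PL Condition).** There is $\mu>0$ such that $\|\nabla F(x)\|^2\ge2\mu\Delta(x)$ for all $x$. We set $\kappa=L/\mu$ and take $\kappa\ge2$.

The PL condition implies $\Delta(x)\ge\frac\mu2\operatorname{dist}(x,\mathcal X_\star)^2$ [KNS16; AGV22, Proposition 1]. Together with the descent lemma, this gives, for almost every $z$ and all $x$,
$$\|\nabla F(x)\|^2\le2L\Delta(x),\qquad \|\nabla f(x,z)\|^2\le2L\Delta(x,z),\qquad 0\le\Delta(x,z)\le\kappa\Delta(x).\tag{2.1}$$

**Notation.** We write $g_k=\nabla f(x_k,Z_k)$ and $\ell_k=\Delta(x_k,Z_k)$, and $\mathbb E_k$ for expectation given $Z_1,\dots,Z_{k-1}$. Positive and negative parts are $s_+,s_-\ge0$. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line.

**Stochastic Gradient Descent.** From a deterministic $x_1$ with $\Delta(x_1)>0$, SGD iterates
$$x_{k+1}=x_k-\eta_kg_k.$$
A *policy* chooses $\eta_k\ge0$ as a function of $Z_1,\dots,Z_k$. In our lower bounds it may also know the problem.

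Fix $\varepsilon\in(0,1/2]$. The *error exponent* of a policy is
$$\mathcal E=\inf\ \liminf_{n\to\infty}\ -\frac1n\log\mathbb P\big(\Delta(x_{n+1})>\varepsilon\Delta(x_1)\big),$$
where the infimum is over all starting points and all problems satisfying Assumptions 1–2. The price of confidence is $1/\mathcal E$. Suppose that $\Delta(x_{n+1})\le K\beta^{-p}e^{-an}$ holds with probability $1-\beta$ for all $n$ and $\beta$, where $K$ may depend on the problem. Then $\mathcal E\ge a/p$.

The next condition measures how strongly a policy can slow down in response to the data.

**Assumption 3 (Step Size Range).** A policy has *range* $R\in[1,\infty)$ if there is a deterministic sequence $\alpha_k\in[0,\mu/L^2]$ such that, whenever $g_k\ne0$,
$$\text{(a)}\ \ \eta_k\le\max\Big\{\frac2L,\frac{2\ell_k}{\|g_k\|^2}\Big\},\qquad\quad\text{(b)}\ \ \alpha_k\le\min\Big\{\eta_k,\frac{\mu}{L^2}\Big\}\le R\alpha_k .$$
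By convention, every policy has range $\infty$.

**Proposition 2.1.** *Under Assumptions 1–2, the following policies have range $1$.*

1. *Every deterministic schedule with values in $[0,2/L]$.*
2. *The stochastic Polyak step size $\eta_k=\ell_k/\|g_k\|^2$ [LVLL21], with or without a deterministic cap.*
3. *Stochastic Armijo line search [VML+19] with any initial step $\bar\eta$, sufficient-decrease constant $c_{\rm A}\in[1/2,1)$ and backtracking factor $\delta\in(0,1)$, provided that $\kappa\ge1/(2(1-c_{\rm A})\delta)$.*

*Proof.* The first case is immediate. For the second, (2.1) gives $\ell_k/\|g_k\|^2\ge1/(2L)\ge\mu/L^2$, so $\min\{\eta_k,\mu/L^2\}$ is deterministic.

For the third, the Armijo condition and interpolation give $c_{\rm A}\eta_k\|g_k\|^2\le\ell_k$, which implies (a). By the descent lemma, every trial step of size at most $2(1-c_{\rm A})/L$ is accepted. Hence $\min\{\bar\eta,2(1-c_{\rm A})\delta/L\}\le\eta_k\le\bar\eta$, and so $\min\{\eta_k,\mu/L^2\}=\min\{\bar\eta,\mu/L^2\}$. ∎

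Line search and the Polyak rule have range $1$ because all of their adaptation takes place above the threshold $\mu/L^2$.

## 3 Constant Step Sizes

We begin with the upper bound for plain SGD.

**Theorem 3.1.** *Suppose Assumptions 1–2 hold and $\eta_k=\eta\in(0,\mu/L^2]$. For every $\beta\in(0,1)$, with probability at least $1-\beta$, simultaneously for all $n\ge1$,*
$$\Delta(x_{n+1})\le\beta^{-p}\,\Delta(x_1)\,e^{-\eta\mu n/2},\qquad p=\frac{15\,\eta L\sqrt\kappa}{\log\kappa}.$$

With $\eta=\mu/L^2$, the error falls by a factor $\varepsilon$ with probability $1-\beta$ as soon as
$$n\ge2\kappa^2\log\frac1\varepsilon+\frac{30\,\kappa^{3/2}}{\log\kappa}\log\frac1\beta .$$
Both Markov's inequality and [GPP26, Theorem 5.2] have order $\kappa^2$ in front of $\log(1/\beta)$. The bound $\mathcal E\ge\log\kappa/(30\kappa^{3/2})$ given by the theorem is the same for every $\eta$, because a smaller step makes the tails lighter and the convergence slower by the same factor.

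### 3.1 Proof of Theorem 3.1

Dividing the losses by $L$, we may take $L=1$. If $\Delta(x_k)=0$, the iterates stay at $x_k$ by (2.1), so assume $\Delta(x_k)>0$.

**Relative Increments.** The descent lemma and (2.1) give
$$\Delta(x_{k+1})\le\Delta(x_k)(1+Y),\qquad Y=\frac{-\eta\langle\nabla F(x_k),g_k\rangle+\eta^2\ell_k}{\Delta(x_k)}.$$
Put $s^2=\|\nabla F(x_k)\|^2/(2\Delta(x_k))\in[1/\kappa,1]$ with $s>0$, and $\tau=\ell_k/\Delta(x_k)\in[0,\kappa]$. Then $\mathbb E_k\tau=1$. Since $\eta\le1/\kappa\le s^2$ and $\eta\sqrt\tau\le s$,
$$\mathbb E_kY=-2\eta s^2+\eta^2\le-\eta s^2,\qquad |Y|\le2\eta s\sqrt\tau+\eta^2\tau\le3\eta s\sqrt\tau .$$
In particular, $\mathbb E_kY^2\le9\eta^2s^2$ and $Y\le3\eta\sqrt\kappa$.

**High Moments.** Let $r=1/p$, so that $r\eta=\log\kappa/(15\sqrt\kappa)$. By Lemma A.1,
$$\log\mathbb E_ke^{rY}\le r\eta s^2\Big(-1+\tfrac92r\eta\,e^{3r\eta\sqrt\kappa}\Big)=r\eta s^2\Big(-1+\tfrac3{10}\kappa^{-3/10}\log\kappa\Big)\le-\frac{r\eta}{2\kappa}.$$
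The last step uses $\log t\le t/e$ with $t=\kappa^{3/10}$.

**Final Bound.** Since $0\le1+Y\le e^Y$, the sequence $\big(\Delta(x_k)e^{\eta\mu(k-1)/2}\big)^r$ is a nonnegative supermartingale. Lemma A.2 completes the proof. ∎

## 4 Bursts and the Lower Bound

The exponent in Theorem 3.1, including its logarithm, is optimal.

**Theorem 4.1.** *There are absolute constants $C$ and $\kappa_0$ with the following property. For all $L>0$ and $\kappa\ge\kappa_0$, there are a finite-dimensional problem with finitely many sample losses, satisfying Assumptions 1–2, and a point $x_1$, such that for every $R\in[1,\sqrt\kappa]$, every policy of range $R$, and every $n\ge1$,*
$$\mathbb P\Big(\min_{k\le n+1}\Delta(x_k)>\tfrac12\Delta(x_1)\Big)\ \ge\ \exp\Big(-\frac{C\,R\log\kappa}{\kappa^{3/2}}\,n\Big).$$

Every policy in Proposition 2.1 therefore needs $\Omega(\kappa^{3/2}\log(1/\beta)/\log\kappa)$ iterations just to halve the error with probability $1-\beta$. This holds even if the policy is tuned to $n$ and $\beta$, and even if the best iterate is returned. For $R=1$ and large $\kappa$, the bad event is exponentially more likely than the lazy event of [GPP26], which has probability $(1-1/\kappa)^n$.

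The proof is in Appendix B. To describe the idea, take $L=1$, an error of order one, and a constant step $\eta\le1/\kappa$.

The objective has a winding valley of length $\sqrt\kappa$, slope $1/\sqrt\kappa$ and diameter of order one. Descending it takes about $\kappa/\eta$ iterations. The minimizers lie at distance $\sqrt\kappa$ from the valley, so interpolation allows a rare sample whose gradient has norm $\sqrt\kappa$. A burst of about $1/(\eta\sqrt\kappa)$ such samples pushes the iterate back behind the entrance of the valley. Each rare sample thus erases $\kappa^{3/2}$ iterations and costs only a factor $\kappa^{-O(1)}$ in probability. Larger steps do not help, because the noise they accumulate switches off the slope of the valley.

**Remark 4.2.** We add two comments.

1. The obstruction requires $F$ itself to be nonconvex. Suppose $F$ is $\mu$-strongly convex, with possibly nonconvex sample losses. By (2.1), the step $1/L$ gives $\mathbb E_k\|x_{k+1}-x_\star\|^2\le(1-1/\kappa)\|x_k-x_\star\|^2$. Markov's inequality then yields a price of at most $\kappa$.

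2. Adding gradient clipping at prescribed positive thresholds to a deterministic schedule does not improve the worst case. For a given $n$, replace $f(x,z)$ by $s^2f(x/s,z)$ and $x_1$ by $sx_1$. When $s$ is small, none of the finitely many trajectories of length $n$ reaches a threshold.

## 5 A Braking Step Size

By Theorem 4.1, a policy satisfying Assumption 3 can attain price $O(\kappa)$ only if its range is $\Omega(\sqrt\kappa/\log\kappa)$. We now show that this range suffices.

Choose $\eta\in(0,\mu/(16L^2)]$, $R\in[1,\infty]$ and $u_1>0$. Let $v_1=0$, $b=1/(4\kappa)$ and $\gamma=\eta\mu/4$. For $k\ge1$, define
$$\eta_k=\eta\max\Big\{\frac{u_k}{u_k+v_k},\frac1R\Big\},\qquad v_{k+1}=(1-b)v_k+b\,\ell_k,\qquad u_{k+1}=u_ke^{\gamma s_k},\tag{5.1}$$
where $s_k=1$ if $v_k>u_k$ and $s_k=-1$ otherwise.

Here $v_k$ averages roughly the last $4\kappa$ losses, while $u_k$ follows $v_k$ on the much longer time scale of the optimization. A burst raises $v_k$ before $u_k$ can react, and the step shrinks. The rule has range $R$, with $\alpha_k=\eta/R$. Like the Polyak step size, it uses the optimal sample values, which are typically zero. It does not depend on $n$, $\varepsilon$ or $\beta$.

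**Theorem 5.1.** *Suppose Assumptions 1–2 hold and the step sizes follow (5.1). Let*
$$\varrho=\min\Big\{1,\frac{R\log\kappa}{\sqrt\kappa}\Big\},\qquad K=\frac{8\max\{\Delta(x_1),u_1\}^{3/2}}{\sqrt{u_1}}.$$
*For every $\beta\in(0,1)$, with probability at least $1-\beta$, simultaneously for all $n\ge1$,*
$$\Delta(x_{n+1})\le K\,\beta^{-p}\,e^{-\eta\mu n/16},\qquad p=\frac{C\,\eta L}{\varrho},$$
*where $C$ is an absolute constant.*

Take $\eta=\mu/(16L^2)$, $R=\infty$ and $u_1$ of order $\Delta(x_1)$. The error is then $O\big(\Delta(x_1)\,\beta^{-O(1/\kappa)}e^{-n/(256\kappa^2)}\big)$, and
$$n=O\Big(\kappa^2\log\frac1\varepsilon+\kappa\log\frac1\beta\Big)$$
iterations suffice. A poor choice of $u_1$ adds only $O(\kappa^2|\log(u_1/\Delta(x_1))|)$ iterations.

The proof is in Appendix C. It replaces $\Delta(x_k)$ by an upper envelope that already accounts for the damage a burst could do before the brake engages. A large sample loss tightens the brake and lowers the envelope, which offsets most of the jump caused by that sample. The largest relative increase of the potential in one step falls from order $\eta L\sqrt\kappa$ to order $\eta L$.

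**Corollary 5.2.** *For $\kappa\ge\kappa_0$ and $R\in[1,\infty]$, the best error exponent among policies of range $R$ is*
$$\Theta\Big(\min\Big\{\frac{R\log\kappa}{\kappa^{3/2}},\ \frac1\kappa\Big\}\Big).$$

*Proof.* Theorem 5.1 attains this exponent. For $R\le\sqrt\kappa/\log\kappa$, the converse is Theorem 4.1. For larger $R$, use the lazy example of [GPP26]: $f(x,Z)=Zx^2/2$ on $\mathbb R$, with $Z=L$ with probability $1/\kappa$ and $Z=0$ otherwise. Under any policy, $x_{n+1}=x_1$ with probability at least $(1-1/\kappa)^n\ge e^{-2n/\kappa}$. ∎

As an example, consider halving the error with failure probability $e^{-\kappa}$. The bound of [GPP26] asks for order $\kappa^3$ iterations. The best constant step needs $\Theta(\kappa^{5/2}/\log\kappa)$, and the braking rule needs $\Theta(\kappa^2)$.

## 6 Conclusions

On interpolating PL problems, the price of confidence is set by two events, laziness and bursts. Bursts dominate for the standard step sizes and give the price $\kappa^{3/2}/\log\kappa$. A brake suppresses them and leaves the unavoidable price $\kappa$.

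The gain over constant steps is a high-confidence effect. It appears once $\log(1/\beta)$ exceeds order $\sqrt\kappa\log\kappa\cdot\log(1/\varepsilon)$. Below that level, Theorem 3.1 shows that plain SGD already matches the in-expectation bound up to constants. We have not optimized numerical constants, and the braking rule requires $\mu$ and $L$. It remains open whether a parameter-free rule, or RMSProp itself, attains the optimal price.

## A Appendix: Mathematical Facts and Technical Lemmas

**Random Variables.** The first lemma follows from $e^y\le1+y+\frac12y^2e^{y_+}$. The second is Ville's maximal inequality.

**Lemma A.1.** *If $Y\le B$ almost surely with $B\ge0$, and $\mathbb EY^2<\infty$, then for $r>0$,*
$$\log\mathbb Ee^{rY}\le r\,\mathbb EY+\tfrac12r^2e^{rB}\,\mathbb EY^2 .$$

**Lemma A.2.** *A nonnegative supermartingale $(\Psi_k)$ with deterministic $\Psi_1>0$ satisfies $\mathbb P(\sup_k\Psi_k>\Psi_1/\beta)\le\beta$.*

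**Upper Envelopes.** Suppose Assumptions 1–2 hold with $L=1$. For $\lambda\in(0,1/8]$, let
$$H(x,\lambda)=\max_{y}\Big\{\Delta(y)-\frac{\|y-x\|^2}{2\lambda}\Big\}.$$
The objective is strongly concave. Its maximizer satisfies $y=x+\lambda P$, where $P=\nabla F(y)$.

**Lemma A.3.** *With $H=H(x,\lambda)$,*
$$\Delta(x)\le H\le\tfrac87\Delta(x),\qquad \frac{2H}{\kappa}\le\|P\|^2\le3\Delta(x),\qquad\langle P,\nabla F(x)\rangle\ge\tfrac78\|P\|^2 .$$
*Moreover, for all $x'$ and all $\lambda'\in(0,1/8]$, with $\delta=\lambda'-\lambda$,*
$$H(x',\lambda')\le H+\langle P,x'-x\rangle+2\|x'-x\|^2+\max\{\delta,\delta/4\}\,\|P\|^2 .$$

*Proof.* Taking $y=x$ gives $H\ge\Delta(x)$. The descent lemma and (2.1) give
$$H\le\Delta(x)+\frac{\lambda}{2(1-\lambda)}\|\nabla F(x)\|^2\le\frac{\Delta(x)}{1-\lambda}.$$
The PL condition at the maximizer $y$, together with $\Delta(y)\ge H$, gives the lower bound on $\|P\|^2$. The other two bounds on $P$ follow from $\|P-\nabla F(x)\|\le\|P\|/8$ and (2.1).

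For the last claim, write an arbitrary point as $z=x'+\lambda'P+d$, and put $a=x'-x+\delta P$, so that $z-y=a+d$. The descent lemma at $y$ and the identity $\Delta(y)=H+\frac\lambda2\|P\|^2$ give
$$\Delta(z)-\frac{\|z-x'\|^2}{2\lambda'}\le H+\langle P,x'-x\rangle+\frac\delta2\|P\|^2+\frac{\|a+d\|^2}2-\frac{\|d\|^2}{2\lambda'}.$$
The supremum over $d$ of the last two terms is
$$\frac{\|a\|^2}{2(1-\lambda')}\le2\|x'-x\|^2+\frac{|\delta|}7\|P\|^2 .$$
Finally, $\delta/2+|\delta|/7\le\max\{\delta,\delta/4\}$. ∎

**A Smooth Maximum.** For $a,a'\ge0$, not both zero, let $t=(a-a')/(a+a')$ and
$$M(a,a')=\frac{a+a'}2\cdot\begin{cases}1+|t|,&|t|\ge1/2,\\ 5/4+t^2,&|t|\le1/2.\end{cases}$$
Set $M(0,0)=0$. Then $\max\{a,a'\}\le M\le a+a'$.

The partial derivative $M_1$ equals $0$ for $t\le-\frac12$, equals $1$ for $t\ge\frac12$, and equals $\frac58+t-\frac{t^2}2$ in between. The derivative $M_2$ is symmetric. Thus both lie in $[0,1]$, and the one corresponding to the larger argument is at least $1/2$. If one argument is at least three times the other, then $M$ equals the larger one, and the derivatives are $1$ and $0$.

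**Lemma A.4.** *If $U,V\ge0$ have $K$-Lipschitz gradients on $\mathbb R^N$, then $M(U,V)$ has a $CK$-Lipschitz gradient.*

*Proof.* On $\{U+V>0\}$, the gradient is $M_1\nabla U+M_2\nabla V$. The functions $M_i$ are Lipschitz in $t$, so their local Lipschitz constant at $(U,V)$ is at most $C/(U+V)$. Also $\|\nabla U\|^2+\|\nabla V\|^2\le2K(U+V)$. Hence the gradient has local Lipschitz constant at most $CK$ on this open set.

On the complement, $M(U,V)\le U+V$ vanishes to second order, so its gradient exists and is zero. The gradient is continuous everywhere, and the claim follows by integrating along segments. ∎

## B Appendix: Proof of Theorem 4.1

### B.1 The Problem

Let $m$ be a large integer, $d=64m^4$ and $q=m^{-2}$. Points are written $x=(\xi,w,y)\in\mathbb R^m\times\mathbb R^d\times\mathbb R$. The coordinates $\xi$ form the chain, $w$ accumulates noise, and $y$ keeps the minimizers far away.

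Let $S(s)=\sin^2(\pi s/2)$ on $[0,1]$, with $S=0$ to the left and $S=1$ to the right. Define
$$\psi(s)=s_-^2+8-8S\Big(\frac{s-1}4\Big),\qquad\rho(s)=S(s-3),$$
$$\zeta(s)=1-S\Big(\frac{s+2}5\Big),\qquad\chi(s)=S(1-2|s-1|).$$
All four functions have Lipschitz derivatives. The cutoff $\chi$ is supported on $[\frac12,\frac32]$, with $\chi(1)=1$ and $\chi'(1)=0$.

With the conventions $\rho(\xi_0)=1$ and $\zeta(\xi_{m+1})=0$, set
$$A(\xi)=\sum_{t=1}^m\rho(\xi_{t-1})\zeta(\xi_t),\qquad Q(\xi,w)=\sum_{t=1}^m\psi(\xi_t)+M\big(A(\xi),\|w\|^2\big),$$
and $G(x)=M\big(Q(\xi,w),y^2/m\big)$.

The *rare* sample $Z=0$ has probability $q$. Otherwise $Z$ is uniform on the *ordinary* samples $\pm1,\dots,\pm d$. The losses are
$$f(x,0)=m\,\chi(y/m)\sum_{t=1}^m\Big(1+\tanh\frac{\xi_t}{\sqrt m}\Big),\qquad f(x,\pm j)=G(x)\pm\frac m4\,\chi(y/m)\sin\frac{32w_j}{\sqrt m}.$$
Thus $F=(1-q)G+qf(\cdot,0)$. The starting point is $x_1=(0,0,m)$.

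Write $M_1,M_2$ for the partial derivatives of $M$ at $(A,\|w\|^2)$. Then $\nabla_wQ=hw$ with $h=2M_2\in[0,2]$, and
$$\partial_tQ=\psi'(\xi_t)+M_1\big[\rho(\xi_{t-1})\zeta'(\xi_t)+\rho'(\xi_t)\zeta(\xi_{t+1})\big].$$
The only term that can be positive involves $\rho'$, which vanishes outside $(3,4)$ and is at most $\pi/2$. On $[2,4]$ we have $\psi'\le-\pi/\sqrt2$. Also $-\pi/10\le\zeta'\le0$. These facts give:

- **(Q1)** Always $\partial_tQ\le-2(\xi_t)_-\le0$. If $\xi_t\in[2,4]$, then $\partial_tQ\le-\frac12$.
- **(Q2)** If $\xi_t\in[1,5]$, then $|\partial_tQ|\le4$. If $\xi_t\ge5$, then $\partial_tQ=0$.
- **(Q3)** If $\xi_t\le1$, then $-\partial_tQ\le2(\xi_t)_-+\frac13M_1\,\rho(\xi_{t-1})$.

**Lemma B.1.** *There are absolute constants $L_0\ge4$, $c_0\in(0,1]$ and $m_0\ge64$ such that, for $m\ge m_0$, the problem satisfies Assumptions 1–2 with $L=L_0$ and any $\mu\le c_0/m$. Moreover $\min F=0$.*

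*Proof.* **Smoothness.** The function $A\ge0$ has a tridiagonal Hessian with bounded entries. By Lemma A.4, $Q$ and $G$ are $C$-smooth. The Hessian of $f(\cdot,0)$ has a bounded diagonal $\xi\xi$ block, a bounded $yy$ entry, and $m$ mixed entries of size $O(m^{-1/2})$. The sine terms depend on two variables and have bounded second derivatives. So all losses are $L_0$-smooth for some absolute $L_0$.

**Interpolation.** On the support of $\chi(y/m)$ we have $G\ge y^2/m\ge m/4$, so every loss is nonnegative. The function $F$ vanishes exactly when $y=0$, $w=0$ and all $\xi_t\ge5$. Every sample loss vanishes at these points.

**PL for $Q$.** Suppose first that all $\xi_t\ge4$. Then $A$ and $\nabla A$ vanish, and $\psi'^2\ge\psi$ on $[4,\infty)$. Hence $Q\le\|\nabla Q\|^2$.

Otherwise let $t$ be the first index with $\xi_t<4$, so that $\rho(\xi_{t-1})=1$. We claim that $\|\nabla Q\|\ge c$. If $\xi_t\le-1$ or $\xi_t\ge2$, this follows from (Q1). If $\xi_t\in(-1,2)$, then $A\ge\zeta(2)>0$ and $|\zeta'(\xi_t)|\ge c$, and there are two cases:

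- if $A\ge\|w\|^2$, then $M_1\ge\frac12$ and $|\partial_tQ|\ge c$;
- if $A<\|w\|^2$, then $h\ge1$ and $\|\nabla_wQ\|^2\ge\|w\|^2\ge\zeta(2)$.

This proves the claim. Next, $A\le m$, $\|\xi_-\|^2\le\|\nabla_\xi Q\|^2$ and $\|w\|^2\le A+\|\nabla_wQ\|^2$. Therefore
$$Q\le8m+\|\xi_-\|^2+A+\|w\|^2\le10m+\|\nabla Q\|^2\le Cm\|\nabla Q\|^2 .$$

**PL for $F$.** If $Q\ge y^2/m$, then $G\le2Q$ and $\|\nabla G\|\ge\frac12\|\nabla Q\|$. Otherwise $G\le2y^2/m$ and $|\partial_yG|\ge|y|/m$. In both cases $G\le Cm\|\nabla G\|^2$.

Off the support of $\chi(y/m)$ we have $F=(1-q)G$. On it, $G\ge m/4$ and hence $\|\nabla G\|\ge c$, whereas $qf(\cdot,0)\le2$ and $q\|\nabla f(\cdot,0)\|\le C/m$. For large $m$ this gives $F\le2G$ and $\|\nabla F\|\ge\frac12\|\nabla G\|$. Thus $F\le Cm\|\nabla F\|^2$ everywhere. ∎

Multiplying the losses by a constant, and dividing the step sizes by it, preserves the iterates and Assumption 3. We may therefore take $L=L_0$ and $\mu=L_0/\kappa$. Set $m=\lfloor c_0\kappa/L_0\rfloor$, and take $\kappa_0$ large enough that $m\ge m_0$. Then $m=\Theta(\kappa)$, and $C_1:=L^2/(\mu m)$ lies between $1$ and an absolute constant.

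### B.2 Ordinary Steps Make Slow Progress

Call $x$ *regular* if $y=m$, $\|w\|^2\le64m$, $\max_t\xi_t\le7$, and there is $i\in\{0,\dots,m\}$ such that
$$\xi_t>3\ \ (t\le i),\qquad \xi_{i+1}\le3\ \ (\text{if }i<m),\qquad\xi_t\le0\ \ (t\ge i+2).$$
Define
$$\Pi(\xi)=\sum_t\min\{(\xi_t)_+,1\},\qquad N(w)=\min\{\|w\|^2,4\}.$$
Since $\psi\ge8$ on $(-\infty,1]$,
$$\Pi(\xi)\le m/4\quad\Longrightarrow\quad G\ge Q\ge6m.\tag{B.1}$$

**Lemma B.2.** *Let $x$ be regular with $\Pi(\xi)\le m/4$. Let $g=\nabla f(x,\pm j)$, where $|w_j|\le m^{-1/2}$, and let $\eta$ satisfy Assumption 3(a). Then $g\neq0$, the point $x'=x-\eta g$ is regular, and*
$$3\Pi(\xi')-N(w')\le3\Pi(\xi)-N(w)+33\min\{\eta,1/m\}.$$

*Proof.* By (B.1), $Q\ge6y^2/m$, so $G=Q$ near $x$. Hence
$$g=(\nabla_\xi Q,\ hw+\nu e_j,\ 0),\qquad\nu=\pm8\sqrt m\cos(32w_j/\sqrt m).$$
Since $m\ge64$, we have $7\sqrt m\le|\nu|\le8\sqrt m$. In particular $|\nu w_j|\le8$.

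At a regular point, only the term $t=i+1$ of $A$ can be nonzero, so $A\le1$. Consequently,
$$\|w\|^2\ge3\quad\Longrightarrow\quad M_1=0\ \text{ and }\ h=2.\tag{B.2}$$

**The step is at most $1/2$.** By (Q1) and (B.2),
$$\|g\|^2\ge4\|\xi_-\|^2+(4\|w\|^2-12)+49m-32 .$$
On the other hand,
$$4f(x,\pm j)\le4\|\xi_-\|^2+4\|w\|^2+33m+4 .$$
Thus $g\ne0$ and $2f(x,\pm j)/\|g\|^2\le\frac12$. Also $2/L\le\frac12$, so $\eta\le\frac12$.

**The chain.** By (Q1), no coordinate of $\xi$ decreases. If $\xi_t\le1$, then (Q3) gives
$$\xi_t'\le(\xi_t)_++\tfrac\eta3M_1\,\rho(\xi_{t-1}).$$
For $t\ge i+2$ we have $\rho(\xi_{t-1})=0$, so $\xi_t'\le0$. The required ordering therefore holds for $\xi'$, with index $i$ or $i+1$. The same display and (Q2) give $\max_t\xi_t'\le7$.

Only coordinate $i+1$ can increase $\Pi$. By (B.2),
$$3\Pi(\xi')\le3\Pi(\xi)+\eta\,\mathbf 1\{\|w\|^2<3\}.\tag{B.3}$$

**The noise.** We have $w'=(1-\eta h)w-\eta\nu e_j$ with $0\le\eta h\le1$. Therefore
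$$\big|\,\|w'\|^2-(1-\eta h)^2\|w\|^2-\eta^2\nu^2\big|\le16\eta .$$
If $\|w\|^2\ge3$, this gives $\|w'\|^2\le(1-2\eta)64m+32m\eta+16\eta\le64m$. If $\|w\|^2<3$, it gives $\|w'\|^2\le16m+11\le64m$. So $x'$ is regular.

In the other direction, $(1-\eta h)^2\ge1-4\eta$ and $N(w)\le4$ give
$$\|w'\|^2\ge N(w)+\eta(49m\eta-32).$$
If $\eta\ge1/m$, then $N(w')\ge\min\{N(w)+\eta,4\}\ge N(w)+\eta\mathbf 1\{\|w\|^2<3\}$. If $\eta<1/m$, then $N(w')\ge N(w)-32\eta$. In both cases,
$$\eta\,\mathbf 1\{\|w\|^2<3\}\le N(w')-N(w)+33\min\{\eta,1/m\}.$$
Combining this with (B.3) proves the lemma. ∎

### B.3 Main Argument

Fix $n$ and a policy of range $R\le\sqrt\kappa$, with sequence $(\alpha_k)$.

**Step 1: Bursts reset the chain.** At $y=m$, the gradient of the rare loss is nonzero and has only $\xi$ components. They equal $\sqrt m\operatorname{sech}^2(\xi_t/\sqrt m)$, which is positive, and is at least $\sqrt m/3$ when $\xi_t\in[0,7]$. A rare step therefore leaves $w$ and $y$ unchanged and does not increase $\Pi$. Its step size is at least $\alpha_k$.

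Starting from a regular point, consecutive rare steps with $\sum\alpha_k\ge21/\sqrt m$ make every $\xi_t$ nonpositive. The resulting point is regular and has $\Pi=0$.

**Step 2: Scheduling the bursts.** Split $\{1,\dots,n\}$ greedily into consecutive *blocks*, closing a block as soon as its $\alpha$-sum reaches $21/\sqrt m$. One incomplete block may remain at the end. Since $\alpha_k\le\mu/L^2\le1/m$, every block has $\alpha$-sum at most $22/\sqrt m$.

Let
$$J=\Big\lfloor\frac{m^{3/2}}{3000\,C_1R}\Big\rfloor .$$
For $\kappa_0$ large enough, $J\ge2$, and so $J\ge c\,m^{3/2}/R$. Group the complete blocks into consecutive rounds of $J$ blocks. In each complete round, select a block with the fewest indices. Let $\mathcal B$ be the union of the selected blocks.

The set $\mathcal B$ is deterministic, and $|\mathcal B|\le n/J$. An interval disjoint from $\mathcal B$ meets at most $2J$ blocks. Over such an interval, any steps with nonzero gradients satisfy, by Assumption 3(b),
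$$33\sum_k\min\{\eta_k,1/m\}\le33\,C_1R\cdot\frac{44J}{\sqrt m}\le\frac m2.\tag{B.4}$$

**Step 3: The bad event.** Let $E$ be the event that, for every $k\le n$:

- if $k\in\mathcal B$, then $Z_k=0$;
- if $k\notin\mathcal B$, then $Z_k=\pm j$ for some $j$ with $|w_j|\le m^{-1/2}$ at the current iterate $x_k$.

We show by induction that $\Pi\le m/4$ at all iterates on $E$. A stretch of ordinary steps begins at a regular point with $\Pi=0$, either at $x_1$ or by Step 1. Along the stretch, Lemma B.2 and (B.4) preserve regularity and give
$$3\Pi\le4+\frac m2\le\frac{3m}4 .$$
During a burst, $\Pi$ does not increase. This completes the induction.

By (B.1), on $E$ every iterate satisfies $\Delta(x_k)\ge6m(1-q)>4m+1$. Since $\Delta(x_1)\le8m+2$, the error is never halved.

**Step 4: Conclusion.** Suppose the conditions defining $E$ hold before time $k$. Then $\|w\|^2\le64m$, so at most $64m^2=qd$ indices $j$ have $|w_j|>m^{-1/2}$. The condition at time $k$ therefore has conditional probability $q$ if $k\in\mathcal B$, and at least $(1-q)^2$ otherwise. Hence
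$$\mathbb P(E)\ge q^{n/J}(1-q)^{2n}\ge\exp\Big(-n\Big(\frac{2\log m}J+\frac4{m^2}\Big)\Big)\ge\exp\Big(-\frac{CR\log\kappa}{\kappa^{3/2}}\,n\Big).\qquad∎$$

## C Appendix: Proof of Theorem 5.1

Dividing the losses and $u_1$ by $L$, we may take $L=1$. Then $\eta\le1/(16\kappa)$ and $\gamma=\eta b$. Define
$$\phi_k=\frac{u_k}{u_k+v_k},\qquad\bar\phi_k=\max\{\phi_k,1/R\},\qquad\lambda_k=\frac{\eta\kappa\phi_k}3\in(0,1/8].$$
The potential is
$$\Phi_k=H_k+\frac{U_k}{36},\qquad H_k=H(x_k,\lambda_k),\qquad U_k=u_k+3\eta v_k .$$
All of these quantities, and $s_k$, are determined by $Z_1,\dots,Z_{k-1}$.

Fix $k$, drop it from the notation, and mark quantities at time $k+1$ with a prime. Let $P$ be as in Lemma A.3 and put $\sigma^2=\|P\|^2/\Phi$. We will use
$$\Delta(x)\le H\le\Phi,\qquad u\le36\Phi,\qquad \ell\le\kappa\Phi .$$

**Step 1: The averages.** If $v\le u$, then $u'-u\le-\gamma u/2$. If $v>u$, then $u'-u\le\frac32\gamma u\le2\gamma v-\gamma u/2$. Since $3\eta(v'-v)=3\gamma(\ell-v)$, in both cases
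$$U'-U\le3\gamma\ell-\gamma v-\frac\gamma2u\le3\gamma\ell-\frac\gamma2U.\tag{C.1}$$

**Step 2: A large loss lowers the envelope.** Since $\gamma\le b\le1/8$,
$$\frac1{\phi'}=1+\frac{v'}{u'}\ge e^{-b}(1-b)\Big(\frac1\phi+\frac{b\ell}u\Big)\ge\frac1{1+3b}\cdot\frac{1+\omega}\phi,\qquad\omega:=\frac{b\phi\ell}{36\Phi}\in[0,1].$$
Hence $\phi'\le\phi(1+3b-\omega/2)$. Using $\kappa b=1/4$, this gives
$$\lambda'-\lambda\le\frac{\eta\phi}4-\frac{\eta\phi^2\ell}{864\,\Phi}.$$
For $\delta\le\delta_1-\delta_2$ with $\delta_1,\delta_2\ge0$, we have $\max\{\delta,\delta/4\}\le\delta_1-\delta_2/4$. Lemma A.3 and $\|g\|^2\le2\ell$ therefore yield
$$H'-H\le\underbrace{-\eta\bar\phi\langle P,g\rangle-\frac{\eta\phi^2\|P\|^2\ell}{3456\,\Phi}}_{T}+\frac{\eta\bar\phi}4\|P\|^2+4\eta^2\bar\phi\,\ell.\tag{C.2}$$

**Step 3: Capping the jumps.** Let $X=-\eta\bar\phi\langle P,g\rangle/\Phi$, so that $T/\Phi\le X$. We define a variable $Y_1$ with $T/\Phi\le Y_1\le B$ in two cases, which are distinguished before $Z_k$ is drawn.

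*Case 1: $\phi\ge1/R$.* Then $\bar\phi=\phi$. With $t=\phi\|P\|\sqrt\ell$,
$$T\le\eta\Big(\sqrt2\,t-\frac{t^2}{3456\,\Phi}\Big)\le1728\,\eta\Phi .$$
Take $B=1728\eta$ and $Y_1=\min\{X,B\}$.

*Case 2: $\phi<1/R$.* Then $\bar\phi=1/R$, and $|\langle P,g\rangle|\le\sqrt{3\Phi}\sqrt{2\kappa\Phi}$. Take $B=3\eta\sqrt\kappa/R$ and $Y_1=X$.

In both cases $Y_1\le X$ and $|Y_1|\le|X|$. By Lemma A.3 and $\mathbb E_k\|g\|^2\le2\Delta(x)\le2\Phi$,
$$\mathbb E_kY_1\le-\tfrac78\eta\bar\phi\sigma^2,\qquad\mathbb E_kY_1^2\le2\eta^2\bar\phi^2\sigma^2 .$$

**Step 4: High moments.** Let $\theta=\varrho/3456$ and $r=\theta/\eta$. We check that
$$2\theta\bar\phi\,e^{2rB}\le\tfrac18.\tag{C.3}$$
In Case 1, $2rB\le1$, so the left side is at most $2e/3456$. In Case 2, $\theta/R\le\log\kappa/(3456\sqrt\kappa)$, so $2rB\le\frac14\log\kappa$. The left side is then at most $\frac2{3456}\kappa^{-1/4}\log\kappa\le\frac18$.

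Lemma A.1, applied with exponent $2r$, and (C.3) give
$$\tfrac12\log\mathbb E_ke^{2rY_1}\le r\eta\bar\phi\sigma^2\Big(-\frac78+2\theta\bar\phi\,e^{2rB}\Big)\le-\tfrac34r\eta\bar\phi\sigma^2 .$$
Next let $Y_2=(4\eta^2\bar\phi+\gamma/12)\,\ell/\Phi$. We have $0\le Y_2\le\eta$, so $2rY_2\le1$. Since $e^y\le1+2y$ on $[0,1]$,
$$\tfrac12\log\mathbb E_ke^{2rY_2}\le2r\,\mathbb E_kY_2\le r\Big(8\eta^2\bar\phi+\frac\gamma6\Big)\frac H\Phi .$$

By (C.1) and (C.2),
$$\frac{\Phi'}\Phi\le1+Y_1+Y_2+\frac{\eta\bar\phi\sigma^2}4-\frac\gamma2\Big(1-\frac H\Phi\Big).$$
Using $1+y\le e^y$ and the Cauchy–Schwarz inequality, we obtain
$$\frac1r\log\mathbb E_k\Big(\frac{\Phi'}\Phi\Big)^r\le-\frac{\eta\bar\phi\sigma^2}2+\Big(8\eta^2\bar\phi+\frac\gamma6\Big)\frac H\Phi-\frac\gamma2\Big(1-\frac H\Phi\Big).$$
Lemma A.3 gives $\eta\sigma^2/2\ge4\gamma H/\Phi$, and the bound on $\eta$ gives $8\eta^2\le2\gamma$. The right side is therefore at most
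$$\gamma\Big[\Big(\frac16-2\bar\phi\Big)\frac H\Phi-\frac12\Big(1-\frac H\Phi\Big)\Big].$$
This is always at most $\gamma/6$. If $s_k=-1$, then $\bar\phi\ge1/2$ and it is at most $-\gamma/2$. In either case,
$$\mathbb E_k\Phi_{k+1}^r\le\Phi_k^r\exp\Big(r\gamma\Big(\frac{s_k}3-\frac16\Big)\Big).\tag{C.4}$$

**Step 5: Conclusion.** Since $\gamma s_k=\log(u_{k+1}/u_k)$, inequality (C.4) says that
$$\Psi_k=\Big(\Phi_k\,u_k^{-1/3}\,e^{\gamma(k-1)/6}\Big)^r$$
is a supermartingale. Moreover, $u_k\le36\Phi_k$ gives $\Phi_ku_k^{-1/3}\ge36^{-1/3}\Phi_k^{2/3}$. By Lemma A.2, with probability at least $1-\beta$, for all $n$,
$$\Delta(x_{n+1})\le\Phi_{n+1}\le6\,\Phi_1^{3/2}u_1^{-1/2}\,\beta^{-3/(2r)}\,e^{-\gamma n/4}.$$
Finally, $\Phi_1\le\frac87\Delta(x_1)+u_1/36$ gives $6\Phi_1^{3/2}u_1^{-1/2}\le K$. We also have $\gamma/4=\eta\mu/16$ and $3/(2r)=5184\,\eta/\varrho$. This proves the theorem with $C=5184$. ∎
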